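# The Elicitation Complexity of Robust Elicitable Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust elicitable functional (REF) of Miao and Pesenti minimises the largest expected score over a Kullback-Leibler ball. By duality, a $k$-dimensional REF is elicitable jointly with two Lagrange multipliers. We prove a converse. We consider mutually equivalent baselines for which the REF exists, and bounded scores with an identifying gradient and no mass at their supremum. Any functional with convex level sets that determines the REF also determines both multipliers, except at baselines that robustification never moves. Relative to continuous or identifiable functionals, the elicitation complexity of the REF is exactly $k+2$, unless the Bayes risk is a function of the original functional, in which case it is at most $k+1$. On a compact interval of positive losses, the complexity is three for the $b$-homogeneous robust mean, VaR and expectile, and three or four for robust (VaR, ES), depending on the score. For the squared loss on an interval, two reported numbers leave an error of the order of the whole robust correction as the tolerance tends to zero, and no smooth, positively curved $\varphi$-divergence brings the complexity below three.

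## 1. Introduction

Forecasts of a risk measure can be ranked from realised losses when the risk measure is elicitable, that is, when it minimises an expected score (Gneiting 2011, Nolde and Ziegel 2017). To guard against a misspecified baseline distribution $P$, Miao and Pesenti (2024) take a score $S$ that elicits a $k$-dimensional functional $R$ and define the robust elicitable functional (REF) by

$$\overline R(P):=\arg\min_{z\in\mathsf A}J_P(z),\qquad J_P(z):=\sup_{Q:\ D_{KL}(Q\|P)\le\varepsilon}\mathbb E_Q[S(z,Y)].\tag{1}$$

They solve the inner problem, give conditions for existence and uniqueness, and show that suitable scores pass homogeneity and translation invariance on to $\overline R$. We ask how much of the motivating property, elicitability, can be passed on as well. Observations are drawn from $P$, whereas the expectation in (1) is taken under an adverse measure that depends on $P$ and is never sampled.

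The question is measured by elicitation complexity (Lambert et al. 2008, Frongillo and Kash 2021), the smallest dimension of an elicitable functional from which $\overline R$ can be computed. The dual of the inner problem (Ahmadi-Javid 2012, Hu and Hong 2013) turns (1) into the minimisation of a $P$-expectation in $k+2$ variables. This gives an upper bound, but does not show that the additional variables are needed. For instance, Value-at-Risk (VaR) is elicitable jointly with Expected Shortfall (ES), and also on its own.

We show that for the REF they are needed. Our results hold for mutually equivalent baselines under the regularity conditions of Assumption 1.

- **Both multipliers are forced** (Theorem 1). A functional with convex level sets that determines $\overline R$ also determines the exponential tilt and the extremal score $J_P(\overline R(P))$. Nothing is assumed about its dimension or regularity. The only exceptions are baselines at which $\overline R=R$ for every tolerance.
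- **The complexity is exactly $k+2$** (Theorem 2), for every $\varepsilon>0$, relative to continuous or identifiable functionals. The exception is a score whose Bayes risk is a function of $R$, for which $k+1$ numbers suffice. Both cases occur for (VaR, ES).
- **Approximation and other divergences do not help** (Theorems 3 and 4, for the squared loss on an interval). With two numbers the best uniform error is of order $\sqrt\varepsilon$ as $\varepsilon\to0$, the same as when robustness is ignored. At least three numbers are needed for every $\varphi$-divergence with $\varphi''$ continuous and positive, at every non-trivial tolerance.

The closest lower bounds are those of Frongillo and Kash (2021) and Finocchiaro et al. (2021) for Bayes risks. They concern the optimal value of an expected score, whereas the REF is a block of coordinates of the optimiser. Frongillo and Kash (2015) observed that a central moment can be constant along a segment of distributions only if the mean is. Jia (2026) builds on this to determine the complexity of central moments. We also study segments, but their argument is polynomial, while our multipliers solve a transcendental equation and we use entire functions. Minimisers of risk measures of scores are studied by Righi et al. (2022). To our knowledge, the elicitation complexity of such minimisers has not been determined before.

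Section 2 introduces the multipliers and proves that they are forced. Section 3 derives the complexity. Section 4 evaluates it for homogeneous scores, Murphy diagrams, (VaR, ES) and regression. Section 5 treats approximation and other divergences.

## 2. Robust elicitable functionals and their multipliers

This section fixes the setting, records the upper bound that follows from duality, and proves its converse.

### 2.1. Setting

Let $(\mathcal Y,\nu)$ be a probability space of outcomes, $Y$ the identity on $\mathcal Y$, and $\mathcal P$ the class of probability measures equivalent to $\nu$. Functions on $\mathcal Y$ are identified if they agree $\nu$-a.e. We write $\|h\|$ for the essential supremum of $|h|$, and $hP$ for the measure with density $h$ with respect to $P$. The tolerance $\varepsilon>0$ is fixed unless stated otherwise.

**Definition 1 (Elicitation complexity).** A functional $\Gamma$ on $\mathcal P$

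i) is *elicitable* if, for some score $L$, $\Gamma(P)$ is the unique minimiser of $r\mapsto\mathbb E_P[L(r,Y)]$ for all $P$;

ii) *determines* $T$ if $T=f\circ\Gamma$ for some map $f$.

A functional $\Gamma\colon\mathcal P\to\mathbb R^d$

iii) is *identifiable* if, for some $\mathbb R^d$-valued $U$ and all $r\in\Gamma(\mathcal P)$, we have $\mathbb E_P[U(r,Y)]=0$ exactly when $\Gamma(P)=r$;

iv) is *continuous* if it is continuous on the convex hull of any finitely many members of $\mathcal P$;

v) is *regular* if it is identifiable, or if it is continuous and has convex level sets.

The *elicitation complexity* of $T$ is the least $d$ such that an elicitable regular $\Gamma\colon\mathcal P\to\mathbb R^d$ determines $T$.

Elicitable functionals have convex level sets (Osband 1985). Some regularity is needed in the definition, since one real number can encode a distribution. Our lower bounds hold for all regular functionals, and our upper bounds are attained by functionals that are both continuous and identifiable. The results therefore hold for either class separately.

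**Assumption 1.** The set $\mathsf A\subseteq\mathbb R^k$ is open, and the measurable score $S\colon\mathsf A\times\mathcal Y\to\mathbb R$ satisfies the following.

i) Each $S(z,\cdot)$ is bounded, and $S(\cdot,y)$ is locally Lipschitz, uniformly in $y$. For each $z$, the gradient $V(z,y):=\nabla_zS(z,y)$ exists and is non-zero for a.e. $y$.

ii) $S$ elicits $R\colon\mathcal P\to\mathsf A$, and $\mathbb E_P[V(z,Y)]=0$ only if $z=R(P)$. For $z\in R(\mathcal P)$, the functions $V_1(z,\cdot),\dots,V_k(z,\cdot)$ are linearly independent.

iii) Each $S(z,\cdot)$ equals its essential supremum with probability zero.

iv) For each $P\in\mathcal P$, the function $J_P$ has a minimiser.

Part iii) is case i) of Assumption 1 in Miao and Pesenti (2024). The score need not be convex or everywhere differentiable. We verify the assumption for the standard scores in Section 4.

### 2.2. Joint elicitability

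Fix $P$ and $z$, and let $K(\eta):=\log\mathbb E_P[e^{\eta S(z,Y)}]$. The tilted measure $e^{\eta S(z,\cdot)-K(\eta)}P$ has divergence $\eta K'(\eta)-K(\eta)$ from $P$, which increases strictly in $\eta\ge0$ and starts at zero. It tends to infinity, by Assumption 1 iii) and the elementary bound

$$D_{KL}(Q\|P)\ge Q(B)\log\frac1{P(B)}-\log2\tag{2}$$

applied to upper level sets $B$ of the score. Thus it equals $\varepsilon$ at a unique $\eta_P(z)>0$. Gibbs' inequality $\eta\,\mathbb E_Q[S(z,Y)]\le D_{KL}(Q\|P)+K(\eta)$ is an equality for the tilted measure. This gives the known representation

$$J_P(z)=K'(\eta_P(z))=\min_{\eta>0}\frac{\varepsilon+K(\eta)}\eta,\tag{3}$$

where the minimum is attained only at $\eta_P(z)$.

For $\theta=(z,\eta,v)\in\mathsf A\times(0,\infty)\times\mathbb R$, define

$$w_\theta:=e^{\eta(S(z,\cdot)-v)+\varepsilon},\qquad L(\theta,\cdot):=v+\frac{w_\theta-1}\eta,$$

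$$W(\theta,\cdot):=\big(V(z,\cdot)\,w_\theta,\ \ w_\theta-1,\ \ (S(z,\cdot)-v)\,w_\theta\big).$$

The next result combines (3) with a standard saddle-point argument (cf. Grünwald and Dawid 2004).

**Proposition 1 (Joint elicitability).** *Under Assumption 1 the REF is unique. The functional*

$$\Theta(P):=\big(z,\ \eta_P(z),\ J_P(z)\big)\quad\text{at } z=\overline R(P)$$

*is elicited by $L$, identified by $W$, and continuous.*

*Proof.* The minimum of $\mathbb E_P[L(\theta,Y)]$ over $v$ is $(\varepsilon+K(\eta))/\eta$, attained only when $v$ equals that value. By (3), the minimum over $(\eta,v)$ is $J_P(z)$, attained only at $(\eta_P(z),J_P(z))$.

Let $z$ be a local minimiser of $J_P$ and put $\theta=(z,\eta_P(z),J_P(z))$. Then $z$ locally minimises $\mathbb E_P[L]$ for these fixed $\eta$ and $v$, so dominated convergence gives $\mathbb E_P[Vw_\theta]=0$. The other two components of $W$ have mean zero because $w_\theta P$ is the tilted measure.

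Conversely, let $\mathbb E_P[W(\theta,Y)]=0$. Then $Q:=w_\theta P$ lies in $\mathcal P$ and has divergence $\mathbb E_Q[\log w_\theta]=\varepsilon$. Hence $\eta=\eta_P(z)$ and $v=J_P(z)$. Moreover $R(Q)=z$, so for $z'\ne z$

$$J_P(z')\ge\mathbb E_Q[S(z',Y)]>\mathbb E_Q[S(z,Y)]=J_P(z).$$

Thus every local minimiser is the unique global one, $L$ elicits $\Theta$, and $W$ identifies it.

On a finite convex hull of baselines, $\eta_P(z)$ is jointly continuous in $(P,z)$, being the root of a continuous equation that is strictly monotone in $\eta$. Hence so is $J_P(z)$. On the boundary of a small ball around $\overline R(P)$, the function $J_P$ exceeds its value at the centre. The same holds for $J_{P'}$ when $P'$ is near $P$. Then $J_{P'}$ has a local minimiser in the ball, which must be $\overline R(P')$. ∎

We call the last two coordinates of $\Theta$ the *multipliers*. Together with the REF they specify the extremal density $w_{\Theta(P)}$.

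### 2.3. Necessity of the multipliers

**Definition 2 (Inert baseline).** A baseline $P$ is *inert* if $R(P)$ minimises $J_P$ for every tolerance $\varepsilon>0$.

Symmetric distributions are inert for the squared loss. As $\varepsilon$ ranges over $(0,\infty)$, so does $\eta_P(z)$. The proof of Proposition 1 and analyticity in $\zeta$ therefore show that, with $z=\overline R(P)$,

$$P\text{ is inert}\iff\mathbb E_P\big[V(z,Y)\,e^{\zeta S(z,Y)}\big]=0\quad\text{for all }\zeta\in\mathbb C.\tag{4}$$

The following lemma is the core of the paper. It uses Hadamard's factorisation theorem in this form: if two entire functions of order at most one, neither identically zero, have the same zeros with multiplicities, then their quotient is $e^{a\zeta+b}$ for some constants $a,b$ (Stein and Shakarchi 2003, Chapter 5).

**Lemma 1 (Rigidity of the tilt).** *Let $s$ and $g$ be bounded measurable functions and let $P_t:=(1-t)P_0+tP_1$ be a segment of probability measures. Put $M_t(\zeta):=\mathbb E_{P_t}[e^{\zeta s}]$. Suppose that for each $t\in[0,1]$ there is $\eta_t>0$ with*

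$$\eta_t\frac{M_t'(\eta_t)}{M_t(\eta_t)}-\log M_t(\eta_t)=\varepsilon,\qquad\mathbb E_{P_t}[g\,e^{\eta_ts}]=0.\tag{5}$$

*If $F(\zeta):=\mathbb E_{P_0}[g\,e^{\zeta s}]$ is not identically zero, then $\eta_t$ and $M_t(\eta_t)$ do not depend on $t$.*

*Proof.* Write $M_t=M+tN$ and $\mathbb E_{P_t}[ge^{\zeta s}]=F+tG$. The functions $M,N,F,G$ are entire of order at most one.

Suppose first that $\eta_t\equiv\eta$. Then $\eta M_t'(\eta)=M_t(\eta)(\log M_t(\eta)+\varepsilon)$. The left side is affine in $t$. The right side is a strictly convex function of $M_t(\eta)$, which is affine in $t$. Hence $M_t(\eta)$ is constant.

It remains to rule out a non-constant $\eta_t$. The first equation in (5) is strictly monotone in $\eta$, so $\eta_t$ is continuous, and its range would contain an interval $I$. Then $N\not\equiv0$, since otherwise that equation would not depend on $t$. Also $G\not\equiv0$, since otherwise $F$ would vanish on $I$.

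*Part 1: continuation to the complex plane.* Define the meromorphic functions

$$\tau:=-F/G,\qquad U:=M+\tau N,\qquad\Phi(\zeta):=\zeta\,\frac{M'+\tau N'}{U}-\varepsilon.$$

If $G(\eta_t)\ne0$, then $\tau(\eta_t)=t$. So (5) gives $U=e^\Phi$ on $I$, apart from a discrete set. By the identity theorem, this equation holds on $\mathbb C$ away from the poles of $U$ and $\Phi$.

A pole of $\Phi$ would be an essential singularity of the meromorphic function $U$. Hence $\Phi$ is entire, and $U$ is entire without zeros. The functions $G$ and $UG=MG-FN$ have order at most one and the same zeros. By Hadamard's theorem $\Phi(\zeta)=a\zeta+b$. The constants are real because $\Phi$ is real on $I$.

Replacing $s$ by $s-a$ preserves (5) and $\tau$, and subtracts $a\zeta$ from $\Phi$. We may thus assume $a=0$. With $c:=e^b>0$ and $\gamma:=\log c+\varepsilon$, we obtain

$$M+\tau N=c,\qquad M'+\tau N'=c\gamma/\zeta.$$

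Eliminating $\tau$ gives

$$\zeta\big((c-M)N'+M'N\big)=c\gamma N.\tag{6}$$

*Part 2: behaviour at the origin.* We have $M(0)=1$, and $N$ has a zero of some order $m\ge1$ at $0$. Dividing (6) by $N$ and letting $\zeta\to0$ yields $(c-1)m=c\gamma$. If $c\le1$, then

$$(c-1)m\le c-1\le c\log c<c\gamma,$$

which is impossible. Hence $c>1$ and $\gamma>0$.

*Part 3: behaviour on the imaginary axis.* For real $x$ we have $|M(ix)|\le1$ and $|N(ix)|\le2$. Thus $B:=N/(c-M)$ is holomorphic near the imaginary axis and bounded on it. Equation (6) reads $\zeta B'=\gamma B/(1-M/c)$. Since $\operatorname{Re}\frac1{1-u}\ge\frac12$ for $|u|<1$, the function $\beta(x):=|B(ix)|^2$ satisfies

$$\beta'(x)=\frac{2\gamma}x\operatorname{Re}\Big(\frac1{1-M(ix)/c}\Big)\beta(x)\ge\frac\gamma x\,\beta(x),\qquad x>0.$$

So $x^{-\gamma}\beta(x)$ is non-decreasing. It is positive somewhere because $N\not\equiv0$. Therefore $\beta$ is unbounded, a contradiction. ∎

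**Theorem 1 (Necessity of the multipliers).** *Let Assumption 1 hold, and let $P_0,P_1\in\mathcal P$ with $P_0$ not inert.*

*i) If $\overline R$ is constant on the segment from $P_0$ to $P_1$, then so is $\Theta$.*

*ii) Let $\Gamma$ be a functional with values in an arbitrary set that has convex level sets and determines $\overline R$. If $\Gamma(P_0)=\Gamma(P_1)$, then $\Theta(P_0)=\Theta(P_1)$.*

*Proof.* For i), let $z$ be the common value of the REF. By (4), Lemma 1 applies with $s=S(z,\cdot)$ and $g=V_j(z,\cdot)$ for some $j$. Hence $\eta_t$ is constant, and so is $J_{P_t}(z)=(\varepsilon+\log M_t(\eta_t))/\eta_t$. In ii), $\Gamma$ is constant on the segment, so $\overline R$ is too, and i) applies. ∎

Away from inert baselines, $\Theta$ is thus the coarsest elicitable functional that determines the REF. Any elicitable report of the REF discloses the whole extremal density.

**Remark 1.** Inert baselines must be excluded. The functional that reports $R(P)$ when $P$ is inert, and $P$ itself otherwise, has convex level sets and determines $\overline R$. For the squared loss it does not distinguish between symmetric baselines with the same centre, although their extremal scores can differ.

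## 3. Elicitation complexity

In this section we turn Theorem 1 into a bound on dimension and match it from above.

### 3.1. A dimension bound

Finding flat pieces in level sets is an established way to bound dimension (Ramaswamy and Agarwal 2016, Frongillo and Kash 2021, Finocchiaro et al. 2021). For continuous functionals we use the Borsuk-Ulam theorem, as DeVore et al. (1989) do in approximation theory. It states that a continuous map from the $d$-sphere to $\mathbb R^d$ takes equal values at some pair of antipodal points.

**Lemma 2.** *Let $\Gamma\colon\mathcal P\to\mathbb R^d$ be regular and $P\in\mathcal P$. Let $E$ be a space of bounded functions with $P$-mean zero and $\dim E>d$. Then there is $h\in E$ with $\|h\|=\frac12$ such that $\Gamma((1+th)P)=\Gamma(P)$ for all $|t|\le1$.*

*Proof.* Assume $\dim E=d+1$. If $U$ identifies $\Gamma$, take $h$ in the kernel of the linear map $h\mapsto\mathbb E_P[h\,U(\Gamma(P),Y)]$.

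Otherwise $h\mapsto\Gamma((1+h)P)$ is continuous on the ball $\|h\|\le\frac12$ of $E$, since this ball lies in a polytope inside $\{\|h\|<1\}$. By the Borsuk-Ulam theorem, $\Gamma((1+h)P)=\Gamma((1-h)P)$ for some $h$ with $\|h\|=\frac12$. Convexity of the level sets concludes the proof. ∎

**Proposition 2 (Dimension bound).** *Let $T=(\overline R_1,\dots,\overline R_n)$ consist of REFs whose scores and tolerances satisfy Assumption 1, and let $P$ be inert for none of them. Let $D$ be the dimension of the span $E$ of all components of $W_i(\Theta_i(P),\cdot)$, $i=1,\dots,n$. Then there is $\delta>0$ such that*

$$\sup_{P'\in\mathcal P}|f(\Gamma(P'))-T(P')|\ge\delta$$

*for every regular $\Gamma$ of dimension less than $D$ and every map $f$.*

*Proof.* The members of $E$ are bounded and have $P$-mean zero. Let $h\in E$ with $\|h\|=\frac12$, and suppose that $T((1+th)P)$ is constant for $t\in[0,1]$. By Theorem 1 every $\Theta_i$ is constant as well, so $\mathbb E_P[h\,W_i(\Theta_i(P),Y)]=0$ for all $i$. Then $h$ is orthogonal to $E$, which is absurd.

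By continuity and compactness,

$$2\delta:=\min_{h\in E,\ \|h\|=1/2}\ \max_{t\in[0,1]}|T((1+th)P)-T(P)|>0.$$

By Lemma 2, $f\circ\Gamma$ is constant on one of these segments. ∎

For a single REF with $\Theta(P)=(z,\eta,v)$, write $s=S(z,\cdot)$, $V=V(z,\cdot)$ and $w=w_{\Theta(P)}$. Then $E$ is the mean-zero part of $\operatorname{span}\{1,w,sw,V_1w,\dots,V_kw\}$. Dividing by $w$ gives

$$D=\dim\operatorname{span}\{e^{-\eta s},1,s,V_1,\dots,V_k\}-1.\tag{7}$$

### 3.2. Exact complexity

Let $H(P):=\mathbb E_P[S(R(P),Y)]$ be the Bayes risk of the original score, and put $\mathcal V_z:=\operatorname{span}\{1,V_1(z,\cdot),\dots,V_k(z,\cdot)\}$. Then

$$H\text{ is a function of }R\iff S(z,\cdot)\in\mathcal V_z\quad\text{for all }z\in R(\mathcal P).\tag{8}$$

The implication from right to left is immediate. For the other, let $R(Q)=z$ and let $h$ be the residual of $S(z,\cdot)$ after projection onto $\mathcal V_z$ in $L^2(Q)$. If $h\ne0$, then for small $t\ne0$ the measure $(1+th)Q$ has the same value of $R$ as $Q$ and a different Bayes risk.

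**Theorem 2 (Elicitation complexity of the REF).** *Let Assumption 1 hold.*

*i) If $H$ is not a function of $R$, then $\overline R$ has elicitation complexity $k+2$.*

*ii) If $H$ is a function of $R$, then the complexity is at most $k+1$. It equals $k+1$ if there is $z\in R(\mathcal P)$ with $e^{-\eta S(z,\cdot)}\notin\mathcal V_z$ for all $\eta>0$.*

*In both cases of equality, regular functionals of smaller dimension cannot approximate $\overline R$ uniformly to arbitrary accuracy.*

*Proof.* Fix $z\in R(\mathcal P)$, write $s=S(z,\cdot)$ and $V=V(z,\cdot)$, and let $\mathcal Q_z:=\{Q\in\mathcal P:R(Q)=z\}$. A non-trivial exponential sum has finitely many real zeros, and $s$ is not concentrated on a finite set. Hence the functions $e^{\zeta s}$, $\zeta\in\mathbb R$, are linearly independent. Since $V\neq0$ a.e., so are the vector-valued functions $Ve^{\zeta s}$.

*Part 1: baselines with REF $z$.* For $Q\in\mathcal Q_z$, put $v:=\mathbb E_Q[s]$ and let $\eta(Q)>0$ be the unique solution of

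$$\mathbb E_Q[e^{-\eta s}]=e^{\varepsilon-\eta v}.\tag{9}$$

It exists because $\mathbb E_Q[e^{-\eta(s-v)}]$ increases strictly from $1$ to $\infty$. With $\theta=(z,\eta(Q),v)$, the measure $P^Q:=w_\theta^{-1}Q$ belongs to $\mathcal P$ and satisfies $\mathbb E_{P^Q}[W(\theta,Y)]=0$. Thus $\Theta(P^Q)=\theta$. By (4), $P^Q$ is inert exactly when $\mathbb E_Q[Ve^{\zeta s}]=0$ for all real $\zeta$.

Suppose that every $P^Q$ is inert, and fix $Q\in\mathcal Q_z$. If $h$ is bounded and orthogonal to $\mathcal V_z$ in $L^2(Q)$, then $(1+th)Q\in\mathcal Q_z$ for small $t$. So $h$ is orthogonal to every $V_je^{\zeta s}$. It follows that all $V_je^{\zeta s}$ lie in $\mathcal V_z$, contradicting the independence above. Hence some $P^Q$ is not inert.

*Part 2: case i).* The upper bound is Proposition 1. Choose $z$ with $s\notin\mathcal V_z$. Then $1,s,V_1,\dots,V_k$ are linearly independent, and their span contains $e^{-\eta s}$ for only finitely many $\eta$.

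Take $Q\in\mathcal Q_z$ with $P^Q$ not inert, and $Q'\in\mathcal Q_z$ with $\mathbb E_{Q'}[s]\ne\mathbb E_Q[s]$. Let $Q_t:=(1-t)Q+tQ'$. For small $t$, the baseline $P^{Q_t}$ is not inert. The continuous function $\eta(Q_t)$ is constant on no interval, because for fixed $\eta$ the left side of (9) is affine in $t$ and the right side is strictly convex. So for some small $t$ it avoids the finitely many exceptional values. Then (7) gives $D=k+2$ at $P^{Q_t}$, and Proposition 2 applies.

*Part 3: case ii).* Write $H=\chi\circ R$. The extremal measure $Q$ satisfies $R(Q)=\overline R(P)$, so the extremal score equals $\chi(\overline R(P))$. The first $k+1$ coordinates of $\Theta$ are therefore elicited by $L((z,\eta,\chi(z)),\cdot)$, and they are continuous.

They are also identified by the first $k+1$ components of $W((z,\eta,\chi(z)),\cdot)$. Indeed, if these have mean zero, then $Q=w_\theta P$ lies in $\mathcal Q_z$. Hence $\mathbb E_Q[s]=\chi(z)$, and the last component has mean zero too.

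Under the additional condition, (7) gives $D=k+1$ at the non-inert baseline of Part 1, and Proposition 2 applies. ∎

## 4. Choice of scoring function

We now evaluate Theorem 2 for the functionals considered by Miao and Pesenti (2024). In Sections 4.1 and 4.2, $\nu$ is uniform on $\mathcal Y=[l,u]\subset(0,\infty)$.

### 4.1. Homogeneous scores and Murphy diagrams

On $\mathsf A=(0,\infty)$, consider the scores

$$|\mathbb 1_{\{y\le z\}}-\tau|\,\big(\phi(y)-\phi(z)-\phi'(z)(y-z)\big)\qquad\text{and}\qquad(\mathbb 1_{\{y\le z\}}-\alpha)\big(g(z)-g(y)\big),\tag{10}$$

where $\tau,\alpha\in(0,1)$ and $\phi'',g'$ are continuous and positive. They elicit the $\tau$-expectile, which is the mean for $\tau=\frac12$, and $\mathrm{VaR}_\alpha$. They include the $b$-homogeneous scores of Nolde and Ziegel (2017) for every $b\in\mathbb R$.

**Corollary 1 (Mean, expectile and VaR).** *For every score in (10) and every $\varepsilon>0$, the REF has elicitation complexity three.*

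*Proof.* The gradients are $|\mathbb 1_{\{y\le z\}}-\tau|\,\phi''(z)(z-y)$ and $g'(z)(\mathbb 1_{\{y\le z\}}-\alpha)$. Their expectations have the sign of $z-R(P)$, which gives parts i) and ii) of Assumption 1. Part iii) holds because $S(z,\cdot)$ is strictly monotone on either side of $z$. Part iv) holds because $J_P$ is continuous and clipping $z$ to $[l,u]$ does not increase the score.

On $(z,u)$, the expectile score is strictly convex in $y$ while $V$ is affine. The quantile score is strictly increasing there while $V$ is constant. Hence $S(z,\cdot)\notin\mathcal V_z$ for $z\in(l,u)$. ∎

A Murphy diagram displays the REF for several degrees $b$ and tolerances $\varepsilon$. For the mean and $b>1$, the score is

$$S_b(z,y)=\frac{y^b-z^b}{b(b-1)}-\frac{z^{b-1}}{b-1}(y-z).$$

The next result shows that different points of the diagram cannot share their auxiliary numbers.

**Corollary 2 (Murphy diagrams).** *Let $(b_1,\varepsilon_1),\dots,(b_n,\varepsilon_n)$ be distinct pairs with $b_i>1$ and $\varepsilon_i>0$. The vector of the corresponding robust means has elicitation complexity $3n$. In particular, no finite-dimensional regular functional determines the curve $b\mapsto\overline R$ for fixed $\varepsilon$, or the curve $\varepsilon\mapsto\overline R$ for fixed $b>1$.*

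*Proof.* Adding the $n$ scores of Proposition 1 gives the upper bound.

If $P$ has mean $m$ and is inert for $S_b$, then differentiating (4) at $\zeta=0$ gives $\mathbb E_P[(Y-m)S_b(m,Y)]=0$. For the distribution on $\{l,u\}$ with mean $m$, this expectation is a positive multiple of $S_b(m,u)-S_b(m,l)$. This is positive for all $b_i$ when $m$ is close to $l$. Since $\mathcal P$ is weakly dense, some $P\in\mathcal P$ is inert for none of the scores.

At this $P$, the extremal densities are $w_i=C_i\exp(\alpha_iy^{b_i}-\beta_iy)$ with $\alpha_i>0$. The exponents are distinct, since equal exponents would give equal degrees and equal divergences. By Proposition 2 it suffices to show that the $3n+1$ functions $1$ and $w_i,\ yw_i,\ y^{b_i}w_i$ are linearly independent.

A linear relation on $[l,u]$ extends analytically to $(0,\infty)$. As $y\to\infty$, any two of the exponents, including the zero exponent, differ by at least a positive multiple of $y$. So the term with the largest exponent among those present dominates all others, and the relation is trivial. ∎

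### 4.2. The pair (VaR, ES)

Let $G\in C^1(0,\infty)$ be non-decreasing, and let $\mathcal G\in C^2(0,\infty)$ satisfy $\mathcal G'>0>\mathcal G''$. Put $g(y):=G(y)+\mathcal G'(z_2)y$. On $\mathsf A=(0,u)\times(0,\infty)$, the scores of Fissler and Ziegel (2016), in the form used by Nolde and Ziegel (2017), are

$$S(z_1,z_2,y)=\big(g(y)-g(z_1)\big)_++(1-\alpha)\big(g(z_1)-\mathcal G'(z_2)z_2+\mathcal G(z_2)\big).$$

**Corollary 3 (Robust VaR and ES).** *For every $\varepsilon>0$, the REF has elicitation complexity three if $G$ is affine on $[l,u]$, and four otherwise.*

*Proof.* The gradient is

$$V_1=g'(z_1)(\mathbb 1_{\{y\le z_1\}}-\alpha),\qquad V_2=\mathcal G''(z_2)\big((y-z_1)_+-(1-\alpha)(z_2-z_1)\big).$$

For each $z_2$, the expected score is uniquely minimised at $z_1=\mathrm{VaR}_\alpha$. At that point $\mathbb E_P[V_2]$ has the sign of $z_2-\mathrm{ES}_\alpha$. This gives parts i) and ii) of Assumption 1, and iii) holds because $z_1<u$.

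For iv), extend $S$ to $(0,\infty)^2$. Clipping $z_1$ to $[l,u]$, and then $z_2$ to $[l,\,l+(u-l)/(1-\alpha)]$, does not increase the score. So $J_P$ has a minimiser with $z_1\le u$. For $z_1<u$,

$$S(z_1,z_2,y)-S(u,z_2,y)\le\big(g(u)-g(z_1)\big)\big(\mathbb 1_{\{y>z_1\}}-(1-\alpha)\big),$$

and $S(u,z_2,\cdot)$ is constant. By (2), $Q(Y>z_1)\to0$ uniformly over the uncertainty set as $z_1\uparrow u$. Hence the minimiser has $z_1<u$.

Finally, for $z_1\in(l,u)$ we have $\mathcal V_z=\operatorname{span}\{1,\mathbb 1_{\{y>z_1\}},(y-z_1)_+\}$. This space contains $S(z,\cdot)$ exactly when $G$ is affine on $[z_1,u]$. In that case it contains no $e^{-\eta S(z,\cdot)}$ with $\eta>0$. Every $z_1\in(l,u)$ is the VaR of some baseline, so (8) and Theorem 2 conclude the proof. ∎

Among the $b$-homogeneous scores, those with $b<0$ have constant $G$ and give complexity three. Those with $b\in(0,1)$ have $G(y)=d_1y^b$ up to a constant, and give complexity four when $d_1>0$.

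### 4.3. Robust regression

Let $\nu$ be uniform on the observations $(x_2,\dots,x_k,y)\in[0,1]^k$, and write $x=(1,x_2,\dots,x_k)$. For coefficients $\beta\in\mathbb R^k$, take the score $\ell(y-\beta^\top x)$, where $\ell(r)=|\mathbb 1_{\{r\le0\}}-\tau|\,|r|^p$ with $p\in\{1,2\}$. This covers least-squares, expectile and quantile regression.

**Corollary 4 (Regression).** *For every $\varepsilon>0$, the vector of $k$ robust regression coefficients has elicitation complexity $k+2$.*

*Proof.* The gradient is $V=-\ell'(y-\beta^\top x)\,x$. Its components are independent and it is non-zero a.e. The level sets of the score are null sets. The expected score is convex, differentiable and coercive, and it bounds $J_P$ from below. It remains to check that its minimiser $\beta$ is unique.

The first-order condition for the intercept shows that the residual takes both signs. So the hyperplane $y=\beta^\top x$ meets the open cube. For any $\beta'\ne\beta$, the two residuals then have opposite signs on a non-empty open subset of the cube. Convexity of $\ell$ is strict across zero, so $\beta'$ is not a minimiser.

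Thus Assumption 1 holds. Where the residual is positive, $S$ is a polynomial of degree $p$ in $y$ and $V$ has degree $p-1$. Hence $S(\beta,\cdot)\notin\mathcal V_\beta$. ∎

## 5. Approximation and choice of divergence

This section examines two ways in which one might hope to save a dimension. Throughout, $\nu$ is uniform on $[-1,1]$, $\mathsf A=\mathbb R$ and $S(z,y)=(y-z)^2$. Assumption 1 holds as in Corollary 1.

### 5.1. Small tolerances

For small $\varepsilon$ the REF is close to the mean, so one auxiliary number might be expected to capture the leading correction. It does not. The proof uses an expansion of the type in Lam (2016), which we derive with the uniformity needed here.

**Theorem 3 (Error with two numbers).** *There are $c,\varepsilon_0>0$ such that, for all $\varepsilon\in(0,\varepsilon_0]$,*

$$c\sqrt\varepsilon\ \le\ \inf_{\Gamma,f}\ \sup_{P\in\mathcal P}|f(\Gamma(P))-\overline R(P)|\ \le\ \sqrt{2\varepsilon}.$$

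*The infimum runs over all regular $\Gamma$ of dimension at most two and all maps $f$, both of which may depend on $\varepsilon$. The upper bound holds for the mean alone.*

*Proof.* The REF is the mean of the extremal measure, so Pinsker's inequality gives $|\overline R(P)-\mathbb E_P[Y]|\le\sqrt{2\varepsilon}$.

For the lower bound, fix $P\in\mathcal P$ with $\mathbb E_P[Y]=0\ne\mathbb E_P[Y^3]$. Let $E$ be the span of the $P$-centred versions of $y,y^2,y^4$, and put $P_h:=(1+h)P$. We claim that, uniformly over $h\in E$ with $\|h\|\le\frac12$,

$$\overline R(P_h)=\mathbb E_{P_h}[Y]+\sqrt{2\varepsilon}\,T(P_h)+O(\varepsilon),\qquad T:=\frac{\mu_3}{\sqrt{\mu_4-\mu_2^2}},\tag{11}$$

where the $\mu_j$ are central moments.

Let $z=\overline R(P_h)\in[-1,1]$ and $s=(Y-z)^2\in[0,4]$. The variance of $s$ under $P_h$ is bounded below uniformly. We have $\varepsilon=\int_0^\eta rK''(r)\,dr$ with $K''(r)\ge e^{-4r}\operatorname{Var}(s)$, so $\eta\to0$ uniformly. Since $K'''$ is bounded, $\eta=\sqrt{2\varepsilon/\operatorname{Var}(s)}+O(\varepsilon)$. The tilted mean is

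$$z=\mathbb E_{P_h}[Y]+\eta\operatorname{Cov}(Y,s)+O(\eta^2).$$

Replacing $z$ by $\mathbb E_{P_h}[Y]$ inside $s$ changes the variance and covariance by $O(\sqrt\varepsilon)$. This proves (11).

Suppose the lower bound fails along $\varepsilon_n\to0$. By Lemma 2 there are $h_n\in E$ with $\|h_n\|=\frac12$ such that the REF varies by $o(\sqrt{\varepsilon_n})$ on the segment $\{P_{th_n}:|t|\le1\}$. Pass to a subsequence with $h_n\to h$. By (11), for each $t$,

$$t\,\frac{\mathbb E_P[h_nY]}{\sqrt{2\varepsilon_n}}+T(P_{th_n})-T(P)\longrightarrow0.$$

Hence $\mathbb E_P[hY]=0$, and $T(t):=T(P_{th})$ is affine in $t$ with $T(0)\ne0$.

The mean is zero along the limiting segment, so each $\mu_j(t)$ is affine. The polynomial identity $\mu_3^2=T^2(\mu_4-\mu_2^2)$ shows that $\mu_4-\mu_2^2$ is the square of a real polynomial of degree at most one. But its coefficient of $t^2$ is $-(\mathbb E_P[hY^2])^2\le0$. So it is constant, and $\mathbb E_P[hY^2]=\mathbb E_P[hY^4]=0$. Thus $h$ is orthogonal to $E$, contradicting $\|h\|=\frac12$. ∎

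### 5.2. Other divergences

Let $\varphi\in C^2(0,\infty)$ satisfy $\varphi''>0$ and $\varphi(1)=0$, and let $\varphi(0)$ and $\varphi'(\infty)$ denote limits, possibly infinite. Replace $D_{KL}(Q\|P)$ in (1) by $\mathbb E_P[\varphi(dQ/dP)]$ for $Q\ll P$. The resulting objective $J^\varphi_P$ is strongly convex and has a unique minimiser $\overline R^\varphi(P)$. The divergence never exceeds $\varphi(0)+\varphi'(\infty)$, so only smaller tolerances restrict $Q$. This family includes the $\chi^2$, Hellinger, reverse Kullback-Leibler and Cressie-Read divergences.

**Theorem 4 ($\varphi$-divergence uncertainty).** *If $0<\varepsilon<\varphi(0)+\varphi'(\infty)$, then no regular functional of dimension at most two determines $\overline R^\varphi$.*

*Proof.* *Part 1: a baseline and its first-order condition.* Choose $0<x_1<1<x_2$ such that the chord of $\varphi$ over $[x_1,x_2]$ exceeds $\varepsilon$ at $1$. Put

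$$\psi:=(\varphi')^{-1},\qquad b_0:=\varphi'(x_1),\qquad a_0:=\varphi'(x_2)-b_0,\qquad s:=y^2,\qquad w:=\psi(a_0s+b_0).$$

As $\mu$ ranges over the symmetric members of $\mathcal P$, the points $(\mathbb E_\mu[w],\mathbb E_\mu[\varphi(w)])$ form a dense convex subset of the convex hull of the graph of $\varphi$ on $[x_1,x_2]$. They therefore include the interior point $(1,\varepsilon)$. Fix such a $\mu$, and write $\langle\cdot\rangle$ for its expectation.

The space $\mathcal H$ of bounded functions with $\langle h\rangle=0$ splits into its even and odd parts, $\mathcal H=\mathcal H_e\oplus\mathcal H_o$. Choose an odd $h_0$ with $\|h_0\|\le\frac14$ and $\langle h_0yw\rangle=0\ne\langle h_0y\rangle$. Put $P_h:=(1+h_0+h)\mu$.

For small $\|h\|$, the equations

$$\mathbb E_{P_h}[\psi(as+b)]=1,\qquad\mathbb E_{P_h}[\varphi(\psi(as+b))]=\varepsilon\tag{12}$$

have a unique solution $(a,b)$ near $(a_0,b_0)$, which depends continuously on $h$. This follows from the implicit function theorem: the Jacobian at $h=0$ is $a_0(\langle s\psi'\rangle^2-\langle\psi'\rangle\langle s^2\psi'\rangle)\ne0$. The solution $w_h:=\psi(as+b)$ depends only on the even part of $h$.

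With $\varphi^*$ the convex conjugate, Young's inequality gives

$$\mathbb E_{P_h}[w_h(Y-z)^2]\ \le\ J^\varphi_{P_h}(z)\ \le\ \frac{\varepsilon-b+\mathbb E_{P_h}[\varphi^*(a(Y-z)^2+b)]}a.$$

At $z=0$ the outer functions agree, and both have derivative $-2\,\mathbb E_{P_h}[Yw_h]$. Hence

$$\overline R^\varphi(P_h)=0\iff\mathbb E_{P_h}[Yw_h]=0.\tag{13}$$

In particular, $\overline R^\varphi(P_0)=0$.

*Part 2: directions in a level set.* Suppose that a regular $\Gamma$ of dimension at most two determines $\overline R^\varphi$. The set $C:=\{h\in\mathcal H:\|h\|\le\frac12,\ \Gamma(P_h)=\Gamma(P_0)\}$ is convex. So

$$E:=\{h\in\mathcal H:th\in C\text{ for all small }|t|\}$$

is a subspace. By Lemma 2, $E$ meets every three-dimensional subspace non-trivially, and thus has codimension at most two.

Let $r$ be the codimension of $E_o:=E\cap\mathcal H_o$ in $\mathcal H_o$. The space $E_e$ of even parts of members of $E$ then has codimension at most $2-r$ in $\mathcal H_e$. Let $\mathcal W$ be the space of continuous functions $f$ of $s\in[0,1]$ with $\langle g\,y\,f(s)\rangle=0$ for all $g\in E_o$. Then $\dim\mathcal W\le r$.

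If $h$ is small, $2h\in C$ and $g\in E_o$, then $h+tg\in C$ for small $|t|$, and $w_{h+tg}=w_h$. By (13) it follows that

$$w_h\in\mathcal W\quad\text{whenever }h\text{ is small and }2h\in C.\tag{14}$$

In particular $w\in\mathcal W$, so $r\in\{1,2\}$.

*Part 3: the case $r=1$.* For $h\in E$ and small $t$, (12) and (14) give $w_{th}=w/(1+t\langle hw\rangle)$. Thus, for all $h\in E_e$,

$$\Big\langle(1+th)\,\varphi\Big(\frac w{1+t\langle hw\rangle}\Big)\Big\rangle=\varepsilon\quad\text{for small }|t|.$$

Put $\kappa:=\langle w\varphi'(w)\rangle$ and $\sigma:=\langle w^2\varphi''(w)\rangle>0$. The first two derivatives at $t=0$ yield

$$\big\langle h\,(\varphi(w)-\kappa w)\big\rangle=0,\qquad\langle hw\rangle\,\big\langle h\,\big(w\varphi'(w)-(\kappa+\tfrac\sigma2)w\big)\big\rangle=0.$$

The functions $1,w,\varphi(w)$ are linearly independent, and $E_e$ has codimension at most one. So $E_e$ is exactly the hyperplane defined by the first equation, and $\langle hw\rangle$ does not vanish identically on it. The last factor must therefore vanish on $E_e$. Hence there are constants $p,q$ with

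$$x\varphi'(x)-(\kappa+\tfrac\sigma2)x=p\,(\varphi(x)-\kappa x)+q,\qquad x\in[x_1,x_2].$$

Differentiate in $x$, multiply by $x$, substitute $x=w$ and take expectations. Since $\langle w\rangle=1$, this gives $\sigma/2=p(\kappa-\kappa)=0$, a contradiction.

*Part 4: the case $r=2$.* Now $E_e=\mathcal H_e$. Take a two-dimensional subspace $E'\subseteq E$ whose even parts are spanned by $w-1$ and $\varphi(w)-\varepsilon$. The convex set $C$ contains a neighbourhood of zero in $E'$. For $(a,b)$ near $(a_0,b_0)$, the equations (12) form a linear system in $h\in E'$. Its matrix is close to an invertible Gram matrix, and its solution is small. By (14), $\psi(as+b)\in\mathcal W$ for all such $(a,b)$.

Differentiating in $a$ and $b$ shows that $\mathcal W=\psi'(as+b)\cdot\operatorname{span}\{1,s\}$. Hence both $\rho(s):=\psi'(as+b_0)/\psi'(a_0s+b_0)$ and $s\rho(s)$ are affine, so $\rho\equiv\rho(0)=1$. Taking $a<a_0$ and iterating, we find that $\psi'$ is constant on $[b_0,a_0+b_0]$. Thus $\mathcal W=\operatorname{span}\{1,s\}$. So $\psi(as+b)$ is affine in $s$ for all nearby $(a,b)$, and $\varphi$ is quadratic on a neighbourhood of $[x_1,x_2]$.

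Choose $h\in E$ with $\langle hs\rangle=0\ne\langle hs^2\rangle$, and let $m_j(t):=\mathbb E_{P_{th}}[Y^j]$. These functions are affine, $m_2$ is constant, $m_4$ is not, and $m_1(0)\ne0$. With $\lambda:=\varphi''(1)/(2\varepsilon)$, the equations (12) give

$$w_{th}=1+\frac{s-m_2}{\sqrt{\lambda(m_4-m_2^2)}}.$$

Then (13) implies $\lambda m_1^2(m_4-m_2^2)=(m_1m_2-m_3)^2$ for small $|t|$. The left side is a polynomial of odd degree and the right side is a square, a contradiction. ∎

The bound three is attained by the Kullback-Leibler divergence, by Proposition 1. Some condition on $\varphi$ is needed. Under the constraint $dQ/dP\le c$, the inner problem is an Expected Shortfall, and the formula of Rockafellar and Uryasev (2000) requires only one auxiliary variable.

## 6. Conclusion

We have determined how far elicitability survives the robustification (1). Under Assumption 1, every elicitable report of the REF contains both dual multipliers at every non-inert baseline. Relative to continuous or identifiable reports, robustness costs exactly two dimensions, unless the Bayes risk is a function of the original functional, in which case it costs at most one. The score $L$ of Proposition 1 therefore ranks robust forecasts with the fewest possible numbers in all our examples, once $v$ is eliminated in the exceptional (VaR, ES) case.

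For the squared loss, neither first-order approximation nor another smooth, positively curved divergence saves a dimension. We leave open whether Theorem 4 extends to general scores, and whether Theorem 1 has an analogue for other divergences.
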